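# A short proof for the discrete lot-sizing and scheduling problem with Wagner–Whitin costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Eijl and van Hoesel gave a linear program that solves the single-item discrete lot-sizing and scheduling problem under Wagner–Whitin costs. We give a short, self-contained proof of their result, with one index range in its statement corrected. The proof rounds all startup variables with a single random number.

*Keywords:* Lot-sizing; Polyhedral combinatorics; Randomized rounding

## 1. Introduction

A lot-sizing problem has Wagner–Whitin costs if, fixed charges aside, nothing is gained by producing early. Pochet and Wolsey [6] showed that this assumption greatly simplifies the linear programs needed to solve several single-item models. Van Eijl and van Hoesel [8] proved such a result for the discrete lot-sizing and scheduling problem (DLSP), using inequalities adapted from Constantino [2]. Valid inequalities for the extension to parallel machines are studied in [4].

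The proof in [8], which is the only one known to us, splits an optimal fractional solution into weighted batches. It uses an inductive decomposition lemma, a greedy algorithm with five invariants, and two exchange arguments, parts of which are left to the report [7].

In this paper these steps are replaced by one count of coefficients and one explicit rounding. The rounding turns any feasible fractional solution into a random schedule with the same expected startups and no more expected stock in any period. Both theorems of [8] follow at once, for startup costs of arbitrary sign. The inequalities must include those with index $t=0$, which the statement in [8] omits but its proof uses.

The tools are known. The rounding is the systematic sampling of Madow [5]. Bertsimas, Teo and Vohra [1] used dependent rounding to prove integrality results, including one for uncapacitated lot-sizing. Expressing the stock through intervals without a setup is an idea from [6], and writing a minimum in terms of nested level sets is familiar from plant location [3]. Our contribution is the observation that the inequalities of [8], suitably regrouped, have this nested interval form.

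Section 2 states the problem and the theorems, and Section 3 contains their proof.

## 2. The DLSP with Wagner–Whitin costs

One machine makes one item over the periods $1,\dots,T$. In each period it produces one unit or nothing, and the demands $d_t\in\{0,1\}$ must be met without backlogging. The variable $x_t$ indicates production in period $t$, and $y_t$ indicates a startup, which is required whenever production begins.

For a vector $v$ we write $v(I)=\sum_{t\in I}v_t$ and $v_{a,b}=\sum_{t=a}^b v_t$, empty sums being zero. We put $\alpha^+=\max\{\alpha,0\}$ and $n=d_{1,T}$, and denote the demand periods by $s_1<\dots<s_n$. The model is

$$\text{(DLSP)}\qquad \min\ z(y,x)=\sum_{t=1}^T(f_ty_t+c_tx_t)\tag{1}$$

$$\text{s.t.}\qquad x_{1,t}\ge d_{1,t}\qquad(1\le t<T),\tag{2}$$

$$x_{1,T}=n,\tag{3}$$

$$x_t\le x_{t-1}+y_t\qquad(1\le t\le T,\ x_0=0),\tag{4}$$

$$x_t,y_t\in\{0,1\}\qquad(1\le t\le T).\tag{5}$$

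Here $f_t$ is the startup cost, and $c_t=p_t+h_{t,T}$ combines the unit production costs $p$ and holding costs $h$. No sign conditions are imposed. The *Wagner–Whitin property* is $c_t\ge c_{t+1}$ for $1\le t<T$. A feasible solution has the *zero-inventory property* if $x_{1,t-1}=d_{1,t-1}$ whenever $y_t=1$.

The following are the inequalities of [8], with the $x$-terms collected.

**Lemma 1.** *For $0\le t\le T$ and $0\le j\le d_{t+1,T}$, the inequality*

$$x_{1,t+j}+\sum_{i=1}^j y_{t+i+1,\,s_{d_{1,t}+i}}\ \ge\ d_{1,t}+j\tag{6}$$

*is valid for DLSP.*

**Proof.** Fix $t$ and use induction on $j$. The case $j=0$ follows from (2) and (3). Let $j\ge1$ and $s=s_{d_{1,t}+j}$, so that $s\ge t+j$. Passing from $j-1$ to $j$ adds $1$ to the right-hand side and $x_{t+j}+y_{t+j+1,s}$ to the left-hand side. If the latter amount is at least $1$, we are done. Otherwise it is $0$, and (4) gives $x_{t+j}=\dots=x_s=0$. Then $x_{1,t+j}=x_{1,s}\ge d_{1,s}=d_{1,t}+j$. □

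Let RDLSP be the linear program that minimizes (1) subject to (3), (4), (6) and $0\le x_t,y_t\le1$. It has an optimal solution, since its feasible set is compact and contains $(y,x)=(d,d)$.

**Theorem 2** (van Eijl and van Hoesel). *If $c_t\ge c_{t+1}$ for $1\le t<T$, then RDLSP and DLSP have the same optimal value.*

**Theorem 3** (van Eijl and van Hoesel). *If $c_t>c_{t+1}$ for $1\le t<T$, then every optimal solution of RDLSP is a convex combination of optimal solutions of DLSP with the zero-inventory property. In particular, all vertices of the optimal face of RDLSP are integral.*

In [8] the range of $t$ in (6) is printed as $\{1,\dots,T\}$, although the proof there takes $t=0$ for a batch that starts in period 1. Both theorems need $t=0$. For example, let $T=2$, $d=(0,1)$, $f=(1,1)$ and $c=(\frac12,0)$. The optimal value of DLSP is $1$, but the point $y=(\frac12,0)$, $x=(\frac12,\frac12)$ costs $\frac34$ and satisfies (3), (4) and all inequalities (6) with $t\ge1$.

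## 3. Proof of the theorems

We first derive from (6) a lower bound on cumulative production (Lemma 4). We then construct a random schedule whose expected cumulative production does not exceed this bound (Lemma 5).

For a fixed period $u$, define

$$g(\tau)=d_{1,\tau-1}+(u-\tau+1)^+\quad(1\le\tau\le T),\qquad I_m=\{\tau: g(\tau)<m\},\qquad N=\min\{u,n\}.$$

A schedule that enters period $\tau$ without stock produces at most $g(\tau)$ units in periods $1,\dots,u$. Indeed, it produces $d_{1,\tau-1}$ units before $\tau$ and at most one unit in each period from $\tau$ on.

The difference $g(\tau+1)-g(\tau)$ equals $d_\tau-1\le0$ for $\tau\le u$ and $d_\tau\ge0$ for $\tau>u$. Hence the nested sets $I_0\subseteq I_1\subseteq\cdots$ are intervals, possibly empty. Since $g(\tau)\ge d_{1,u}$ for all $\tau$, we have $I_m=\emptyset$ for $m\le d_{1,u}$.

**Lemma 4.** *For every feasible solution $(y,x)$ of RDLSP and every period $u$,*

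$$x_{1,u}\ \ge\ \sum_{m=1}^{N}\bigl(1-y(I_m)\bigr)^+.$$

**Proof.** Let $M$ be the largest $m\in\{0,\dots,N\}$ with $y(I_m)\le1$. Then $d_{1,u}\le M\le u$, and the sum in the lemma equals

$$\sum_{m=1}^{M}\bigl(1-y(I_m)\bigr)=M-\sum_{\tau=1}^T\bigl(M-g(\tau)\bigr)^+y_\tau.\tag{7}$$

As $t$ runs from $0$ to $u$, the number $d_{1,t}+u-t$ falls from $u$ to $d_{1,u}$ in steps of $0$ or $1$. Choose $t$ such that it equals $M$, and put $j=u-t$. Then $j=M-d_{1,t}\le d_{t+1,T}$, so (6) applies. Its first term is $x_{1,u}$ and its right-hand side is $M$.

It remains to count how often $y_\tau$ occurs in this inequality. For $\tau\le t$ it does not occur. For $\tau>t$ it occurs once for each $i\in\{1,\dots,j\}$ with $t+i+1\le\tau\le s_{d_{1,t}+i}$, that is, once for each integer $i$ with

$$d_{t+1,\tau-1}<i\le\min\{u,\tau-1\}-t.$$

The upper limit minus the lower limit is $M-g(\tau)$, so there are $(M-g(\tau))^+$ such integers. As $y\ge0$, inequality (6) shows that $x_{1,u}$ is at least the value (7). □

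**Lemma 5.** *For every feasible solution $(y,x)$ of RDLSP there is a random feasible solution $(\hat y,\hat x)$ of DLSP, with the zero-inventory property, such that*

$$\mathrm E\,\hat y=y\qquad\text{and}\qquad \mathrm E\,\hat x_{1,u}\le x_{1,u}\quad(1\le u\le T).$$

**Proof.** Draw $\theta$ uniformly from $[0,1)$ and set

$$\hat y_t=\lfloor y_{1,t}+\theta\rfloor-\lfloor y_{1,t-1}+\theta\rfloor .$$

For an interval $I$ the sum $\hat y(I)$ telescopes, so it equals $\lfloor y(I)\rfloor$ or $\lceil y(I)\rceil$. Its mean is $y(I)$, because $\mathrm E\lfloor\alpha+\theta\rfloor=\alpha$ for every real $\alpha$. Thus $\hat y$ is binary, $\mathrm E\,\hat y=y$, and

$$\Pr[\hat y(I)=0]=\bigl(1-y(I)\bigr)^+\qquad\text{for every interval } I.\tag{8}$$

If $n\ge1$, then (4) and (6) with $t=0$, $j=1$ give $y_{1,s_1}\ge x_1+y_{2,s_1}\ge1$. So $\hat y$ always has a startup in or before period $s_1$.

Cut the horizon into blocks just before each startup of $\hat y$. By the last observation, every block that contains a demand period begins with a startup. Define $\hat x$ by producing in exactly the first $k$ periods of each block, where $k$ is the number of demand periods in that block. Each block then meets its own demand on time and ends without stock, and production begins only at startups. Hence $(\hat y,\hat x)$ is feasible for DLSP and has the zero-inventory property.

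Now fix $u$. We have $\hat x_{1,u}\le N$, and the zero-inventory property gives $\hat x_{1,u}\le g(\tau)$ whenever $\hat y_\tau=1$. So $\hat x_{1,u}\ge m$ implies $\hat y(I_m)=0$. By (8) and Lemma 4,

$$\mathrm E\,\hat x_{1,u}=\sum_{m=1}^N\Pr[\hat x_{1,u}\ge m]\le\sum_{m=1}^N\Pr[\hat y(I_m)=0]=\sum_{m=1}^N\bigl(1-y(I_m)\bigr)^+\le x_{1,u}.\qquad\square$$

**Proof of Theorems 2 and 3.** Let $(y,x)$ be optimal for RDLSP, and take $(\hat y,\hat x)$ from Lemma 5. Since $\mathrm E\,\hat y=y$ and $\hat x_{1,T}=x_{1,T}$, summation by parts gives

$$z(y,x)-\mathrm E\,z(\hat y,\hat x)=\sum_{u=1}^{T-1}(c_u-c_{u+1})\bigl(x_{1,u}-\mathrm E\,\hat x_{1,u}\bigr).\tag{9}$$

By Lemma 1, each of the finitely many outcomes $(\hat y,\hat x)$ is feasible for RDLSP and so costs at least $z(y,x)$. Thus the left-hand side of (9) is at most zero. Under the Wagner–Whitin property, every term on the right is nonnegative. Therefore all these terms vanish, and every outcome of positive probability costs exactly $z(y,x)$. Such an outcome is optimal for both problems, which proves Theorem 2.

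If $c_u>c_{u+1}$ for all $u<T$, the vanishing of the terms in (9), together with (3), gives $x_{1,u}=\mathrm E\,\hat x_{1,u}$ for every $u$. Hence $(y,x)=\mathrm E(\hat y,\hat x)$, which is the convex combination required in Theorem 3. □
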